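# Infimal Convolution Bregman TV Need Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moeller, Brinkmann, Burger and Seybold introduced two coupled Bregman iterations for multichannel images. They gave a convergence theorem for the first. Convergence of the second, which uses infimal convolutions of Bregman distances to ignore the signs of edges, was left open. We show that it can fail already for discrete one-dimensional total variation (TV) denoising with the usual zero initial value. Take any regularization parameter and any weight matrix with positive diagonal that couples some pair of channels in both directions. Then there is an open set of clean five-pixel signals with a common subgradient on which the iterates oscillate forever, however the nonunique subgradients are chosen. Under Gaussian noise, nonconvergence occurs with probability tending to one exponentially in the signal length. For uniform coupling we determine the worst-case error floor up to a factor depending on the number of channels. For equal weights we exhibit an edge that flickers chaotically. Nonconvergence extends to anisotropic and isotropic pixel images, to continuum TV on boxes with least-norm subgradients, and, in one dimension, to a class of other sign-independent edge weights.

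**AMS:** 47A52, 65J22, 68U10, 37E10

## 1 Introduction

Bregman iteration [7] removes the loss of contrast caused by total variation regularization [11]. It repeatedly replaces the absolutely one-homogeneous regularizer $J$ by the Bregman distance
$$D_J^p(v)=J(v)-\langle p,v\rangle,$$
where $p$ is a subgradient at the previous iterate. For images with $M$ channels, Moeller, Brinkmann, Burger and Seybold [6] regularize channel $i$ by $\sum_j w_{ij}D_J^{p_j^k}$. Their analysis of this *color Bregman iteration* covers symmetric positive semidefinite weight matrices $W=(w_{ij})$ with a simple eigenvalue one. For denoising of clean data whose channels share a subgradient, the iterates converge to the data, and a residual decays like $k^{-1/2}$ [6, Corollaries 5.7 and 5.8].

A shared subgradient forces shared edges to have the same sign, which is unrealistic when the channels come from different modalities. The same paper therefore introduces
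$$I^p(v)=\inf_z\big(D_J^{p}(v-z)+D_J^{-p}(z)\big)$$
and the *infimal convolution Bregman iteration*. For denoising, with $\alpha>0$, it reads
$$u_i^{k+1}=\arg\min_u\Big(\tfrac12\|u-f_i\|^2+\alpha w_{ii}D_J^{p_i^k}(u)+\alpha\sum_{j\ne i}w_{ij}I^{p_j^k}(u)\Big).\tag{1.1}$$
The next subgradients come from the optimality conditions
$$\begin{gathered}u_i^{k+1}=f_i-\alpha w_{ii}(p_i^{k+1}-p_i^k)-\alpha\sum_{j\ne i}w_{ij}\rho_{ij}^{k+1},\\ p_i^{k+1}\in\partial J(u_i^{k+1}),\qquad \rho_{ij}^{k+1}\in\partial I^{p_j^k}(u_i^{k+1}).\end{gathered}\tag{1.2}$$
In the notation of [6], $\rho_{ij}^{k+1}=r_{ij}^{k+1}-p_j^k$. These conditions do not determine $p^{k+1}$ uniquely. We call any sequence satisfying (1.2) with $u^0=p^0=0$ a *run*, and say that it converges if $u^k$ does.

The first open question in [6, Section 7] asks for an analysis of (1.1), including a convergence proof and a rate. We show that no general convergence theorem is possible, even for data on which the color Bregman iteration converges. The idea is to surround two small jumps by large ones. After the first step this removes all local freedom in the subgradients, and what remains is an oscillator. For discrete 1d TV on $N\ge5$ pixels and weights with positive diagonal, we obtain the following.

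- If $w_{ij}w_{ji}>0$ for some $i\ne j$, there is an open set of data with a common subgradient on which **no run converges**. One true edge appears and disappears forever, and another is never recovered (Theorem 5.3).
- For uniform coupling of strength $\varepsilon=1-w_{ii}\le 1-1/M$ and fixed $M$, the worst-case root mean square error of the best iterate has exact order $\alpha\varepsilon$. A $k^{-1/2}$ bound holds on average down to this floor (Theorem 5.4).
- If $w_{ij}w_{ji}>0$ for some $i\ne j$, then for any signal with values in $[0,1]$ plus Gaussian noise, no run converges with probability at least $1-e^{-cN}$ (Theorem 5.6).
- For the equal weights $w_{ij}=1/M$, the flickering of a single edge in a six-pixel signal can spell out an arbitrary infinite sequence (Theorem 5.8).

The functional $I^p$ was studied further in [4, Section 5.3] and [8]. The latter paper applies (1.1), with other data terms, to PET-MR imaging; see also the survey [2, Section 6.3]. Well-definedness of (1.1) and a description of its stationary points with zero residual are in [6, Section 4]. We know of no earlier proof or disproof of convergence. The methods of [3, 9] use $I^p$ with a fixed $p$ and are not affected by our examples. The outward spiralling of explicit steps for a convex Hamiltonian is familiar from learning in games, and we borrow the energy argument of Bailey and Piliouras [1] in Section 6.3. The coding argument in Section 5.4 is the classical one for $\beta$-transformations, cf. [10].

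Section 2 explains the mechanism on an example. Section 3 describes the subgradients of $I^p$, and Section 4 reduces the iteration to two scalar variables. The main results are proved in Section 5. Section 6 treats images, the continuum and other edge weights, and Section 7 lists remaining questions.

We use these conventions:

- Subscripts denote channels, superscripts iteration numbers, and arguments pixels or edges. Norms are Euclidean.
- $M\ge2$, and $W$ has nonnegative entries, row sums one and positive diagonal, as in the well-definedness theorem of [6].
- In 1d, edge $e$ joins pixels $e$ and $e+1$, $\nabla u(e)=u(e+1)-u(e)$, and $J(u)=\sum_e|\nabla u(e)|$.

## 2 The Idea in a Nutshell: Five Pixels

Let $M=2$, $w_{ij}=\frac12$, $\alpha=36$, and
$$f_1=(0,\,300,\,291,\,591,\,291),\qquad f_2=(300,\,600,\,300,\,301,\,1).$$
The jumps are
$$\nabla f_1=(300,\,-9,\,300,\,-300),\qquad \nabla f_2=(300,\,-300,\,1,\,-300).$$
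The channels have the same edges with the same signs, and there is no noise. Nevertheless Theorem 5.3 will show that no run converges.

To see why, write $p_j=\nabla^\top q_j$. In 1d,
$$I^{p_j}(u)=\sum_e(1-|q_j(e)|)\,|\nabla u(e)|,\tag{2.1}$$
cf. [6, Lemma 3.6]. The large jumps appear in the first step and stay. Each channel then has one small jump left to find. The first step pushes the corresponding dual values $q_1(2)$ and $q_2(3)$ close to the wrong sign.

While $|q_2(3)|<1$, channel 1 is penalized at edge 3. This shrinks its large jump there and lifts pixel 3, which can hide its small jump at edge 2. Channel 1 acts on channel 2 in the same way.

Channel 1 finds its small jump first. Channel 2 must then move $q_2(3)$ from $-1$ to $+1$. Since the weight in (2.1) vanishes at both ends, this progress initially *increases* the penalty on channel 1. Eventually channel 1 loses its jump. Its dual value retreats, which penalizes channel 2 and pushes $q_2(3)$ back. Channel 1 recovers, and the cycle starts again.

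## 3 Infimal Convolution Priors

In this section $J(u)=\sum_e|\nabla u(e)|$ is a finite sum of Euclidean norms of linear expressions. This includes anisotropic and isotropic discrete TV. We have
$$C:=\partial J(0)=\{\nabla^\top q:\ |q(e)|\le1\text{ for all }e\}.$$
If $|q|\le1$, then $\nabla^\top q\in\partial J(u)$ exactly when $q(e)=\nabla u(e)/|\nabla u(e)|$ wherever $\nabla u(e)\ne0$.

**Lemma 3.1.** *Let $p\in\partial J(u)$ and $\rho\in\partial I^p(v)$. There are fields $\bar q,s$ with $|\bar q|,|s|\le1$, $p=\nabla^\top\bar q$ and $\rho=\nabla^\top s$ such that*

*(i) $s(e)=0$ if $\nabla u(e)\ne0$;*

*(ii) $s(e)=(1-|\bar q(e)|)\operatorname{sign}\nabla v(e)$ if $\nabla v(e)$ is a nonzero scalar.*

*Proof.* The functionals $D_J^{\pm p}$ are the support functions of $C\mp p$. Their infimal convolution is convex and finite, and its conjugate is the sum of their conjugates. Since $C=-C$, it is therefore the support function of
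$$C_p=\{\rho:\ p+\rho\in C,\ p-\rho\in C\}.$$
Hence $\rho$ maximizes $\langle\cdot,v\rangle$ over $C_p$.

Write $p\pm\rho=\nabla^\top(\bar q\pm s)$ with $|\bar q\pm s|\le1$. If $\nabla u(e)\ne0$, then $|\bar q(e)|=1$, which forces $s(e)=0$. If the component $e$ is scalar, $s(e)$ can be replaced by any number of modulus at most $1-|\bar q(e)|$ without leaving $C_p$. Maximality gives (ii). ∎

## 4 Infimal Convolution Bregman Iterations

In Sections 4 and 5, $J$ is the discrete 1d total variation on $N$ pixels.

### 4.1 Dual Formulation

Runs exist, because (1.1) is strongly convex and all its terms are finite convex functions. Given a run, write $p_i^k=\nabla^\top q_i^k$ and $\rho_{ij}^k=\nabla^\top s_{ij}^k$. Then
$$u_i^{k+1}=f_i-\alpha\nabla^\top z_i^{k+1},\qquad z_i^{k+1}=w_{ii}(q_i^{k+1}-q_i^k)+\sum_{j\ne i}w_{ij}s_{ij}^{k+1},\tag{4.1}$$
and $|z_i^{k+1}|\le2$. Since $\nabla^\top$ is injective, the field $\bar q$ that Lemma 3.1 associates with $\rho_{ij}^{k+1}$ is $q_j^k$.

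Put $\sigma_e=(-1)^{e+1}$ and $\hat z(e)=\sigma_ez(e)$. As $\nabla^\top z(n)=z(n-1)-z(n)$, with $z=0$ outside the grid, we get
$$\sigma_e\nabla u_i^{k}(e)=\sigma_e\nabla f_i(e)-\alpha\big(\hat z_i^k(e-1)+2\hat z_i^k(e)+\hat z_i^k(e+1)\big),\qquad k\ge1.\tag{4.2}$$
In particular, a jump of $f_i$ of size greater than $8\alpha$ is present, with the same sign, in every $u_i^k$ with $k\ge1$.

### 4.2 Reduction to Two Variables

Suppose that some pair of channels is coupled in both directions. Number the channels so that $w_{12}w_{21}>0$, and put
$$h_1=\frac{w_{12}}{2w_{11}},\qquad h_2=\frac{w_{21}}{2w_{22}}.$$

**Definition 4.1.** Let $a,b>0$. Five consecutive pixels, renumbered $1,\dots,5$, form an *$(a,b)$-trap* for $f$ if
$$\nabla f_1(2)=-\alpha w_{12}\,a,\qquad \nabla f_2(3)=\alpha w_{21}\,b,$$
and $\sigma_e\nabla f_i(e)>8\alpha$ for all other pairs $(i,e)$ with $1\le i\le M$ and $1\le e\le4$. We call these other pairs *strong*.

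Nothing is assumed about $f$ outside the trap. Let $\Pi$ be the projection onto $[0,2]$, and let $\tau(t)=1-|1-t|$.

**Proposition 4.2.** *Let $f$ contain an $(a,b)$-trap. For any run, the variables $X^k=1-q_1^k(2)$ and $Y^k=1+q_2^k(3)$ satisfy $Y^1\le h_2b$ and, for $k\ge1$,*
$$X^{k+1}=\Pi\big(X^k+h_1(a-\tau(Y^k))\big),\qquad Y^{k+1}=\Pi\big(Y^k+h_2(b-\tau(X^k))\big),\tag{4.3}$$
$$u_1^{k+1}(4)=f_1(4)-\alpha w_{12}\tau(Y^k),\qquad u_2^{k+1}(2)=f_2(2)-\alpha w_{21}\tau(X^k).\tag{4.4}$$
*Moreover, $\nabla u_1^{k+1}(2)\ne0$ exactly when the first argument of $\Pi$ in (4.3) lies outside $[0,2]$.*

*Proof.* Let $k\ge1$. For every strong pair $(j,e)$ we have $\sigma_e\nabla u_j^k(e)>0$. Thus $q_j^k(e)=\sigma_e$, and $s_{ij}^{k+1}(e)=0$ by Lemma 3.1(i). Lemma 3.1(ii) gives $s_{12}^{k+1}(3)=\tau(Y^k)$. On edges $1,\dots,4$ we therefore have
$$\hat z_1^{k+1}=\big(0,\ w_{11}(X^{k+1}-X^k),\ w_{12}\tau(Y^k),\ 0\big),$$
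and in the same way
$$\hat z_2^{k+1}=\big(0,\ w_{21}\tau(X^k),\ w_{22}(Y^{k+1}-Y^k),\ 0\big).$$
Now (4.1) gives (4.4), and (4.2) gives
$$-\nabla u_1^{k+1}(2)=2\alpha w_{11}\big[X^k+h_1(a-\tau(Y^k))-X^{k+1}\big].$$
If this number is positive, then $X^{k+1}=2$. If it is negative, then $X^{k+1}=0$. This proves the first equation of (4.3) and the last assertion. The second equation follows likewise.

In the first step, $q^0=0$ and $I^0=J$. Hence $\hat z_2^1(2)=\hat z_2^1(4)=1$ and
$$\hat z_2^1(3)\ge w_{22}(Y^1-1)-(1-w_{22})=w_{22}Y^1-1.$$
By (4.2), $\nabla u_2^1(3)\le\alpha(w_{21}b-2w_{22}Y^1)$. If $Y^1>0$, the left side is nonnegative, so $Y^1\le h_2b$. ∎

Thus the choice of subgradients affects $(X^k,Y^k)$ only through the starting point $(X^1,Y^1)$.

## 5 Divergence Analysis

Put $\kappa=h_1h_2$ and
$$U=1-\frac{2-X}{b},\qquad V=\frac{Y-a}{h_2b}.$$
In these variables (4.3) is the map
$$F(U,V)=\big(\min\{1,\,U-\kappa V\},\ V+U\big),$$
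provided that both the point and its image under $F$ lie in the square $1\le X\le2$, $0\le Y\le1$. We call a step *clipped* if $U-\kappa V>1$. Inside this square, the clipped steps are exactly those after which channel 1 has a jump at edge 2.

### 5.1 Auxiliary Estimates

Let
$$S=\{(1,t):0<t\le1\},\qquad \theta=\arctan\sqrt\kappa,\qquad R=(1+\kappa)^{1/2+\pi/\theta}.$$
For $V\le0$ we have $F(1,V)=(1,V+1)$. Hence every point $(1,V)$ with $V\le1$ climbs into $S$ in unit steps.

**Lemma 5.1.** *Every orbit of $F$ starting in $S$ stays in $\{U^2+\kappa V^2\le R^2\}$, returns to $S$ infinitely often, and has infinitely many clipped steps.*

*Proof.* Write $\zeta=U+\mathrm i\sqrt\kappa\,V$. An unclipped step multiplies $\zeta$ by
$$\omega=1+\mathrm i\sqrt\kappa=e^{\mathrm i\theta}/\cos\theta.$$
A point $\zeta_0\in S$ has $1<|\zeta_0|\le|\omega|$ and $0<\arg\zeta_0\le\theta$. Choose an integer $m$ with $\arg\zeta_0+m\theta\in(2\pi-\theta,2\pi]$. Then $1\le m\le2\pi/\theta$ and $\operatorname{Re}(\omega^m\zeta_0)\ge|\omega|^m\cos\theta\ge1$.

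Let $n\le m$ be the first positive integer with $\operatorname{Re}(\omega^n\zeta_0)\ge1$. The first step decreases $U$, so $n\ge2$. Up to time $n$ the orbit has modulus at most $|\omega|^{n+1}\le R$. From $U_{n-1}<1\le U_{n-1}-\kappa V_{n-1}$ we get $V_{n-1}<0$. Hence $U_n=1$ and $V_n<1$. The orbit now climbs into $S$, with modulus at most $\max\{|\zeta_n|,|\omega|\}\le R$. Repeating the argument proves the first two assertions.

The orbit never reaches the fixed point $0$. If it had only finitely many clipped steps, it would be unbounded, since $|\omega|>1$. ∎

We call $(a,b)$, and a trap with these parameters, *admissible* if $0<a<1$ and
$$0<b\le\min\Big\{\frac{h_1a^2}{h_2(4+2h_1a)},\ \frac1{1+R},\ \frac{\min\{a,1-a\}}{R}\sqrt{\frac{h_1}{h_2}}\Big\}.\tag{5.1}$$
For all $h_1,h_2>0$ the admissible set has nonempty interior.

If $h_1=h_2=h\le\frac12$, then $(a,b)=(\frac12,\frac1{18})$ is admissible. Indeed, $\theta\ge h-h^3/3\ge\frac{11}{12}h$ gives $\log R\le\frac18+\frac{6\pi}{11}<\log7$, and (5.1) follows. This covers the example of Section 2.

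**Lemma 5.2.** *Let $(a,b)$ be admissible, and let $(X^k,Y^k)\in[0,2]^2$ satisfy (4.3).*

*(i) If $Y^1\le h_2b$, there is $n$ such that $X^n=2$ and $Y^k\le a$ for $1\le k\le n$.*

*(ii) If $X^n=2$ and $Y^n\le a+h_2b$, then for $k\ge n$ the orbit stays in $[1,2]\times[0,1]$, follows $F$, and reaches $S$.*

*Proof.* (i) Let $n=\lfloor a/(h_2b)\rfloor$. The first bound in (5.1) gives $n-1\ge4/(h_1a)$. For $k\le n$ we have $Y^k\le kh_2b\le a$. Thus $X^k$ is nondecreasing up to time $n$, and
$$X^n\ge\min\Big\{2,\ h_1\sum_{k=1}^{n-1}(a-kh_2b)\Big\}\ge\min\Big\{2,\ \frac{h_1(n-1)a}2\Big\}=2.$$

(ii) The $F$-orbit of the given point climbs into $S$, with $X=2$ and $Y$ increasing. From then on, Lemma 5.1 and (5.1) give
$$0\le2-X\le b(1+R)\le1,\qquad |Y-a|\le bR\sqrt{h_2/h_1}\le\min\{a,1-a\}.$$
So the whole $F$-orbit lies in $[1,2]\times[0,1]$, and it coincides with the orbit of (4.3). ∎

### 5.2 Clean Data

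**Theorem 5.3.** *Let $\alpha>0$ and $w_{12}w_{21}>0$, and let $f$ contain an admissible $(a,b)$-trap. Every run has the following properties.*

*(i) $|u_1^{k+1}(4)-u_1^k(4)|=\alpha w_{12}h_2b$ for infinitely many $k$. In particular, the run does not converge.*

*(ii) The jump $\nabla u_1^k(2)$ is zero infinitely often and nonzero infinitely often.*

*(iii) $\nabla u_2^k(3)\le0<\nabla f_2(3)$ for all $k$. Hence*
$$|u_2^k(3)-f_2(3)|^2+|u_2^k(4)-f_2(4)|^2\ge\tfrac12(\alpha w_{21}b)^2.$$

*For every $N\ge5$ there is a nonempty open set of such data whose channels have a common subgradient.*

*Proof.* By Proposition 4.2 and Lemma 5.2, $Y^k\le1$ for all $k\ge1$, and the orbit eventually follows $F$ from a point of $S$.

Each visit to $S$ is followed by an unclipped step in which $Y$ grows by $h_2b$. By Lemma 5.1 there are infinitely many such visits and infinitely many clipped steps. Together with (4.4), this gives (i) and (ii). Since $q_2^k(3)=Y^k-1\le0$, the jump $\nabla u_2^k(3)$ cannot be positive. This gives (iii).

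Finally, take $(a,b)$ in the interior of the admissible set, and let all jumps outside the trap be positive. These conditions are open in $f$. All channels then have the same sign pattern, and hence the same subgradient. ∎

We next determine how much of the $k^{-1/2}$ estimate survives.

**Theorem 5.4.** *(i) For all $W$ and $f$, every run satisfies*
$$\frac1n\sum_{k=1}^n\|u_i^k-f_i\|^2\le\frac{2\alpha J(f_i)}{n}+4N\alpha^2(1-w_{ii})^2.$$

*(ii) Let $N\ge5$, $0<\varepsilon\le1-1/M$, $w_{ii}=1-\varepsilon$, and $w_{ij}=\varepsilon/(M-1)$ for $i\ne j$. There are data with a common subgradient for which every run satisfies*
$$\|u_2^k-f_2\|^2\ge\frac{\lfloor N/5\rfloor\,\alpha^2\varepsilon^2}{648\,(M-1)^2}\qquad\text{for all }k.$$

*Proof.* (i) We have $\langle p_i^{k+1}-p_i^k,u_i^{k+1}\rangle\ge0$ and $\|\rho_{ij}^{k+1}\|\le2\sqrt N$. Pairing (1.2) with $u_i^{k+1}-f_i$ and applying Young's inequality yields
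$$\|u_i^{k+1}-f_i\|^2\le2\alpha w_{ii}\langle p_i^{k+1}-p_i^k,f_i\rangle+4N\alpha^2(1-w_{ii})^2.$$
Sum over $k$ and use $\langle p_i^n,f_i\rangle\le J(f_i)$.

(ii) Here $h_1=h_2\le\frac12$. Place $\lfloor N/5\rfloor$ disjoint $(\frac12,\frac1{18})$-traps, make all remaining jumps positive, and add the bounds of Theorem 5.3(iii). ∎

Plain TV denoising has error $\|u_i^1-f_i\|\le2\alpha\sqrt N$. For equal weights and the data in (ii), no iterate improves on this by more than a factor depending only on $M$.

If $W$ is the identity, (i) gives $u^k\to f$. By Theorem 5.3, **the identity is thus the only symmetric $W$ for which the iteration converges on all data with a common subgradient**, once $N\ge5$.

The small jumps in our examples have size $O(\alpha(1-w_{ii}))$. Jumps this small are necessary for failure.

**Proposition 5.5.** *If $|\nabla f_i(e)|>4\alpha(1-w_{ii})$ for all $i$ and $e$, then every run has $u^k=f$ for all large $k$.*

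*Proof.* Put $g_i^k=f_i-\alpha\sum_{j\ne i}w_{ij}\rho_{ij}^k$. Since $|\nabla\rho_{ij}^k|\le4$, the jumps of $g_i^k$ have the signs of those of $f_i$ and stay bounded away from zero. Hence $\bar p_i=\nabla^\top\operatorname{sign}\nabla f_i$ belongs to $\partial J(g_i^k)$. With $\beta=\alpha w_{ii}$, equation (1.2) reads
$$\beta(p_i^{k+1}-\bar p_i)+(u_i^{k+1}-g_i^{k+1})=\beta(p_i^k-\bar p_i).$$
Take squared norms, as in [6, Section 5.1]. The cross term is nonnegative by monotonicity of $\partial J$, so $\sum_k\|u_i^k-g_i^k\|^2<\infty$.

For large $k$, each $u_i^k$ therefore has the sign pattern of $f_i$. Then $p_i^k=\bar p_i$, and all $\rho_{ij}^{k+1}$ vanish by Lemma 3.1(i). Now (1.2) gives $u^{k+1}=f$. ∎

### 5.3 Noisy Data

With noise one stops the iteration early. This does not repair the examples above. Let $\bar u$ belong to the open set of Theorem 5.3. For all data $f$ close to $\bar u$, all runs and all $k$, part (iii) gives
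$$\|u^k-\bar u\|\ge\nabla\bar u_2(3)/\sqrt2>0.$$
For fixed $\alpha$ and $W$, no stopping rule can therefore recover $\bar u$ as the noise tends to zero.

Noise also creates traps of its own.

**Theorem 5.6.** *Let $w_{12}w_{21}>0$ and $\alpha,\delta>0$. There is $c=c(W,\alpha,\delta)>0$ with the following property. Let $N\ge5$, let $\bar u$ have values in $[0,1]$, and obtain $f$ by adding independent $\mathcal N(0,\delta^2)$ variables to its entries. With probability at least $1-e^{-cN}$, there are at least $cN$ pixels at which no run converges.*

*Proof.* The admissible traps contain a nonempty open subset of $\mathbb R^{5M}$. By compactness of $[0,1]^{5M}$, each block of five pixels is an admissible trap with probability at least some $\pi_0>0$ independent of $\bar u$.

There are $\lfloor N/5\rfloor\ge N/9$ disjoint, hence independent, blocks. By Chernoff's bound, at least $\pi_0N/18$ of them are admissible traps, except with probability at most $e^{-\pi_0N/72}$. Apply Theorem 5.3(i) to each. ∎

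The constant $c$ obtained in this way is extremely small when $\delta\ll\alpha$. The theorem concerns long signals and does not predict failure rates at practical sizes.

### 5.4 Chaotic Edges

For $\kappa=\frac12$ the first-return map of $F$ to $S$ is piecewise expanding. We identify $(1,t)\in S$ with $t$.

**Lemma 5.7.** *For $\kappa=\frac12$, the first-return map $T$ and the return time are as follows.*

| range of $t$ | $T(t)$ | return time |
|---|---|---|
| $0<t\le\frac{16}{17}$ | $\frac{17}{16}t$ | 15 |
| $\frac{16}{17}<t<\frac{42}{43}$ | $\frac{17}{16}t-1$ | 14 |
| $\frac{42}{43}\le t<1$ | $\frac{13}{8}(1-t)$ | 14 |

*If $t<\frac{42}{43}$ and $t\ne\frac{16}{17}$, the first seven steps are unclipped, and all further steps up to the return are clipped.*

*Proof.* The linear part of $F$ maps $(1,t)$ successively to
$$\begin{aligned}
&\big(1-\tfrac t2,\ 1+t\big),&&\big(\tfrac12-t,\ 2+\tfrac t2\big),\\
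&\big(-\tfrac12-\tfrac{5t}4,\ \tfrac52-\tfrac t2\big),&&\big(-\tfrac74-t,\ 2-\tfrac{7t}4\big),\\
&\big(-\tfrac{11}4-\tfrac t8,\ \tfrac14-\tfrac{11t}4\big),&&\big(-\tfrac{23}8+\tfrac{5t}4,\ -\tfrac52-\tfrac{23t}8\big),\\
&\big(-\tfrac{13}8+\tfrac{43t}{16},\ -\tfrac{43}8-\tfrac{13t}8\big),&&\big(\tfrac{17}{16}+\tfrac{7t}2,\ -7+\tfrac{17t}{16}\big).
\end{aligned}$$
The first six points have $U<1$. The seventh has $U<1$ exactly when $t<\frac{42}{43}$. In that case the eighth step is clipped and ends at $(1,-7+\frac{17}{16}t)$. Otherwise the seventh step ends at $(1,-7+\frac{13}8(1-t))$.

The orbit then climbs into $S$ in unit steps, which gives the table. A step from $(1,V)$ is clipped whenever $V<0$. Under the hypotheses of the last assertion, $V=0$ does not occur during the climb. ∎

Equal weights give $\kappa=\frac14$ in a five-pixel trap. A sixth pixel doubles the feedback. For $N=6$ and $b>0$, define $f^b$ by $f_i^b(1)=0$,
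$$\nabla f_1^b(2)=\nabla f_1^b(4)=-\frac{\alpha}{2M},\qquad\nabla f_2^b(3)=\frac{2\alpha b}{M},$$
and $\nabla f_i^b(e)=9\alpha\sigma_e$ otherwise. These data have a common subgradient. We say that the edge *disappears at time $k$* if $\nabla u_1^k(2)\ne0$ and $\nabla u_1^{k+1}(2)=0$.

**Theorem 5.8.** *Let $w_{ij}=1/M$. For the data $f^b$ there is exactly one run that starts with the standard TV subgradients $p_i^1=(f_i^b-u_i^1)/\alpha$. For every sequence of integers $m_1,m_2,\ldots\ge60$ there is $b>0$ such that, in this run and from some time on, the gaps between consecutive disappearances are*
$$14,\ \underbrace{15,\dots,15}_{m_1},\ 14,\ \underbrace{15,\dots,15}_{m_2},\ 14,\ \dots$$

*Proof.* The stated $p^1$ satisfies (1.2) with $\rho_{ij}^1=p_i^1$, and it depends continuously on $b$. Put $\tilde X^k=1-q_1^k(4)$. The computation in Proposition 4.2 gives $Y^1\le b$ and
$$\begin{gathered}X^{k+1}=\Pi\big(X^k+\tfrac12(\tfrac12-\tau(Y^k))\big),\qquad \tilde X^{k+1}=\Pi\big(\tilde X^k+\tfrac12(\tfrac12-\tau(Y^k))\big),\\ Y^{k+1}=\Pi\big(Y^k+b-\tfrac12\tau(X^k)-\tfrac12\tau(\tilde X^k)\big).\end{gathered}$$
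All other dual values are fixed, so the run is unique.

Let $b\le\frac1{68}$. For $k\le17$ we have $Y^k\le kb\le\frac14$. Thus $X$ and $\tilde X$ grow by at least $\frac18$ per step until they reach $2$, and $X^{17}=\tilde X^{17}=2$. From then on they agree, and the system is (4.3) with $h_1=a=\frac12$ and $h_2=1$.

For small $b$, Lemma 5.2(ii) applies with $\kappa=\frac12$. The orbit enters $S$ at the point congruent to $V^{17}$ modulo one. The function
$$b\mapsto V^{17}=\frac{Y^{17}-1/2}{b}\le-\frac1{4b}$$
is continuous and tends to $-\infty$ as $b\to0$. Hence every entry point in $(0,1]$ occurs for arbitrarily small $b$.

It remains to choose the entry point. Let $A=[\frac{16}{17},\frac{42}{43}]$ and
$$\chi_m(t)=\tfrac{16}{17}\Big(1+\big(\tfrac{16}{17}\big)^mt\Big).$$
Since $(17/16)^{12}>2$, for $m\ge60$ the map $\chi_m$ sends $A$ into $(\frac{16}{17},\frac{33}{34})$, which lies in the interior of $A$. Nested intervals give interior points $t_0,t_1,\ldots$ of $A$ with $t_{l-1}=\chi_{m_l}(t_l)$.

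By Lemma 5.7, one return of length 14 takes $t_{l-1}$ to $(16/17)^{m_l}t_l$. Then $m_l$ returns of length 15 take this point to $t_l$. The last assertion of the lemma shows that, from the entry on, the disappearances are exactly the visits to $S$. Choose $b$ with entry point $t_0$. ∎

## 6 Images and Other Couplings

### 6.1 Pixel Images

On an $N\times N$ grid let $\partial_1,\partial_2$ be the forward differences, set to zero where they would leave the grid. The anisotropic TV is $\sum(|\partial_1u|+|\partial_2u|)$, and the isotropic TV is $\sum|(\partial_1u,\partial_2u)|$.

**Theorem 6.1.** *Let $w_{12}w_{21}>0$ and $N\ge5$. For either TV there is an open set of data, containing data with a common subgradient, on which no run converges. Under the noise model of Theorem 5.6, the probability that no run converges is at least $1-e^{-cN^2}$ in the anisotropic case and $1-e^{-cN}$ in the isotropic case, with $c=c(W,\alpha,\delta)>0$.*

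*Proof.* Formula (4.1) remains valid with $q^0=0$ and gives $|u_i^k-f_i|\le8\alpha$ for $k\ge1$. We therefore replace $8\alpha$ by $16\alpha$ in Definition 4.1.

*Anisotropic case.* Put an admissible trap in any row. Require all vertical differences that meet its pixels to exceed $16\alpha$ in all channels. On these edges $z_i^1=1$, and $z_i^k=0$ for $k\ge2$. They therefore contribute nothing to (4.2) or (4.4).

The proof of Proposition 4.2 also used $\bar q=q_j^k$ at the edge carrying the small jump of channel $j$. Both fields represent $p_j^k$, and they agree on all other edges at pixel 3, so this still holds. Thus Proposition 4.2 and Theorem 5.3(i) apply.

*Isotropic case.* Put the trap in the last row, where the terms of $J$ are scalar. At the three pixels $y$ of the previous row adjacent to pixels $2,3,4$, require
$$\partial_2f_i(y)>L\big(\alpha+|\partial_1f_i(y)|\big)\qquad\text{for all }i,$$
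with $L>16$ large. For $k\ge1$, the gradient of $u_i^k$ at $y$ is then nonzero, and its direction is within $16/(L-16)$ of $(0,1)$. Hence $z_i^1(y)=(0,1)+O(1/L)$, and Lemma 3.1(i) gives $z_i^k(y)=O(1/L)$ for $k\ge2$. The identification of $\bar q$ works as before.

So Proposition 4.2 holds with errors $O(1/L)$ in the bound for $Y^1$, in the arguments of $\Pi$, and in (4.4). These errors are uniform in $k$ and in the run.

We show that small errors do no harm. Consider the compact set
$$Q=\big([0,2]\times[0,h_2b]\big)\cup\big(\{2\}\times[0,a+h_2b]\big).$$
By Lemmas 5.1 and 5.2, the exact orbit of any $P\in Q$ has a step in which $\tau(Y)$ grows by $h_2b$, and a later clipped step. A clipped step starts with $V<0$, so it ends with $X=2$ and $Y<a+h_2b$.

Clipping and the last inequality are open conditions. Hence there is $\eta_P>0$ such that any sequence starting within $2\eta_P$ of $P$, with errors at most $\eta_P$, has a step in which $\tau(Y)$ grows by more than $h_2b/2$ and later lands in $Q$. Cover $Q$ by finitely many open balls with centers $P$ and radii $\eta_P$, and let $\eta$ be the smallest radius. A sequence starting within $\eta$ of $Q$, with errors at most $\eta$, repeats this behavior forever.

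For large $L$, (4.4) now excludes convergence. Small changes of $a$ and $b$ can be absorbed into the errors, so we obtain an open set of data.

In both cases, a common subgradient is obtained by putting the signal of Theorem 5.3 in the last row and a sufficiently negative constant elsewhere. Finally, each construction is an open condition on a block of bounded size. The number of disjoint blocks is at least a constant times $N^2$ in the first case and $N$ in the second. We conclude as in Theorem 5.6. ∎

### 6.2 The Continuum

Let $\Omega=(0,N)\times(0,1)^{d-1}$ with $d\ge1$, and let $J$ be the isotropic total variation on $L^2(\Omega)$. Identify $\mathbb R^N$ with the functions that are constant on each slab $n-1<x_1<n$.

**Theorem 6.2.** *Let all $f_i$ be constant on the slabs. In each step choose the $p_i^{k+1}$ of least $L^2$ norm allowed by (1.2). This run is well defined and is a run of the discrete 1d iteration. In particular, it does not converge for the data of Theorem 5.3.*

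*Proof.* Let $E$ be the orthogonal projection given by averaging over the slabs. Averaging over the transversal variables does not increase $J$. For a function of one variable,
$$J(Eu)\le\int_0^1\sum_{n=1}^{N-1}|u(n+t)-u(n-1+t)|\,dt\le J(u).$$
Thus $J\circ E\le J$ in every dimension. If $p=Ep\in\partial J(0)$, applying $E$ to a decomposition gives $I^p\circ E\le I^p$. It also shows that $I^p$ restricts to its discrete counterpart.

Let $\Phi$ be $J$ or such an $I^p$, and let $v=Ev$. The projection $E$ maps $\partial\Phi(v)$ into the discrete subdifferential. Conversely, a discrete subgradient $\rho$ belongs to $\partial\Phi(v)$, because
$$\Phi(u)\ge\Phi(Eu)\ge\Phi(v)+\langle\rho,u-v\rangle.$$

Assume inductively that $p^k=Ep^k$. Then $E$ does not increase the objective in (1.1), so the unique minimizer is the discrete one. Discrete solutions of (1.2) are continuum solutions, and $E$ maps every continuum solution to a discrete one. The allowed discrete $p_i^{k+1}$ form a compact convex set. Its element of least norm is therefore the unique least-norm choice in the continuum. ∎

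### 6.3 Other Sign-Independent Edge Weights

One might try to replace $1-|q|$ in (2.1) by another weight, such as $1-q^2$ or $\sqrt{1-q^2}$. The obstruction remains.

**Theorem 6.3.** *Let $\psi$ be an increasing homeomorphism of $[0,1]$. In the discrete 1d iteration (1.1), (1.2), replace $I^{p_j}(u)$ by*
$$\sum_e\psi(1-|q_j(e)|)\,|\nabla u(e)|.$$
*Let $w_{12}w_{21}>0$ and $0<a<1$. If $b>0$ is sufficiently small and $f$ contains an $(a,b)$-trap, then no run converges, and Theorem 5.3(iii) holds.*

*Proof.* The subgradients of the new functional satisfy Lemma 3.1 with $\psi(1-|\bar q|)$ in place of $1-|\bar q|$. Hence Proposition 4.2 holds with $\psi\circ\tau$ in place of $\tau$.

Put $Y_*=\psi^{-1}(a)$. Since $Y^k\le kh_2b$, for small $b$ the variable $X$ reaches $2$ before $Y$ exceeds $Y_*/2$. With $\xi=2-X$, consider the map
$$\xi^+=\max\{0,\ \xi+h_1(\psi(Y)-a)\},\qquad Y^+=\max\{0,\ Y+h_2(b-\psi(\xi))\}.\tag{6.1}$$
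It describes the iteration as long as its orbit stays in $[0,1]^2$.

Choose $\eta>0$ such that
$$Y_*+2\eta\le1,\qquad h_1\big(\psi(Y_*+2\eta)-a\big)\le\tfrac14,\qquad4\eta\le h_2\psi(\tfrac12).$$
Put $\gamma=h_1(\psi(Y_*+\eta/2)-a)\in(0,\frac14]$, and require $h_2b\le\eta\gamma$. We claim that
$$G=\big([0,1]\times[0,Y_*]\big)\cup\big\{0\le\xi\le\tfrac34,\ 0\le Y\le Y_*+\eta(1+\xi)\big\}$$
is invariant under (6.1). On $G$ we have $\xi^+\le\xi+\frac14$, and $\xi^+\le\xi$ if $Y\le Y_*$. Thus $\xi^+\le1$. There are three cases.

- If $\xi\ge\frac12$, then $Y^+\le\max\{0,Y-2\eta\}\le Y_*$.
- If $\xi<\frac12$ and $Y\le Y_*+\eta/2$, then $\xi^+\le\frac34$ and $Y^+\le Y_*+\eta$.
- If $\xi<\frac12$ and $Y>Y_*+\eta/2$, then $\xi+\gamma\le\xi^+\le\frac34$ and $Y^+\le Y+\eta\gamma\le Y_*+\eta(1+\xi^+)$.

This proves the claim. Hence $Y^k\le1$ for all $k$, which gives Theorem 5.3(iii).

Let $\xi_*=\psi^{-1}(b)$. As in [1], we use a convex Hamiltonian,
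$$H(\xi,Y)=h_2\int_{\xi_*}^{\xi}(\psi(t)-b)\,dt+h_1\int_{Y_*}^{Y}(\psi(t)-a)\,dt.$$
It is nonnegative and vanishes only at $(\xi_*,Y_*)$. So $H\ge H_0>0$ on the two coordinate axes. A step of (6.1) either ends on an axis or is orthogonal to the gradient of $H$ at its starting point. In the second case convexity shows that $H$ does not decrease. Since we start at $\xi=0$, we have $H\ge H_0$ along the whole orbit.

If $u^k$ converged, then by the analogue of (4.4) the orbit would converge to a fixed point of (6.1). At a fixed point $\psi(\xi)\ge b$, so $\xi>0$. This forces $Y=Y_*$ and then $\xi=\xi_*$, contradicting $H\ge H_0$. ∎

## 7 Conclusions and Further Extensions

The convergence theory of the color Bregman iteration does not extend to its infimal convolution variant. Two-way coupling of any strength can sustain an oscillation that no choice of subgradients removes in the discrete setting. In 1d with uniform coupling, the worst-case error floor is proportional to the coupling strength. These results are compatible with the good reconstructions obtained after finitely many steps in [6, 8]. They show that further iteration need not remove the remaining bias.

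Some questions are left open.

- Our examples need a pair of channels coupled in both directions. We have not treated nonsymmetric weights whose coupling graph has only longer directed cycles.
- In the continuum we proved nonconvergence for least-norm subgradients. We do not know whether some data defeat every selection.
- The example for isotropic pixel TV lies at the boundary of the grid. An interior example should improve the exponent in Theorem 6.1 from $N$ to $N^2$.
- Theorem 6.3 rules out a repair by monotone reshaping of the edge weight. It remains to find a sign-independent scheme that converges while keeping the coupling strength fixed.
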